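# On the Number of Tokens in Learned Workflow Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm WNL of Esparza, Leucker and Schlund learns a sound workflow net with $n$ transitions and $r$ reachable markings in time polynomial in $n$, $r$ and the length of the Teacher's completions. Its output has the transitions and firing sequences of the target, but may need more tokens per place. We study how far deterministic learners with such a running time can reduce this loss. Unless P = NP, none of them returns an $n^{1/2-\varepsilon}$-bounded net for every safe target, for any fixed $\varepsilon>0$. The underlying gap problem is NP-hard even for $r\le n^2$, and it is in coNP for gaps above $7\sqrt{n\ln(8r)}$. So for polynomially many markings the exponent $1/2$ is the limit of many-one NP-hardness, unless NP = coNP. Finally, such a learner can guarantee a bound polynomial in $n$ for all safe targets if and only if shortest lattice vectors can be approximated within a polynomial factor in polynomial time.

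## 1. Introduction

Event logs often contain too little information to determine a business process. Esparza, Leucker and Schlund [9] proposed to obtain the missing information from a Teacher, who either rejects a sequence of tasks or completes it to a use case. Their algorithm WNL first reconstructs the reachability graph of the target, a sound workflow net, and then synthesizes a net from it [4, 6]. Both phases are polynomial in the size of the graph and the length of the Teacher's completions.

One property of the target can get lost on the way. As observed in [9, Section 3.3], the output is bounded, but its bound may differ from that of the target. The issue is regarded there as minor, since the behaviour is preserved. However, the bound affects how a model can be used. The places of a safe net are conditions that hold or fail, and many analysis techniques rely on this. If the process has a safe model, we would like to learn one, or at least one with few tokens.

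Exact preservation of the bound is known to be difficult for general transition systems. Synthesis of elementary net systems is NP-complete [5], and Tredup [22] proved the same for $b$-bounded nets, for every fixed $b$. These theorems leave open whether a behaviour with a safe model can be efficiently given a model with, say, two tokens per place. Inapproximability results exist for the cost of modifying a transition system to make it synthesizable [7], but we know of none for the bound.

In this paper we prove three results. Let $n$ and $r$ be the numbers of transitions and reachable markings. Call a deterministic learner *efficient* if it has the polynomial running time described above.

(a) It is NP-hard to distinguish reachability graphs of safe sound workflow nets from those of sound workflow nets whose models all have bound greater than $n^{1/2-\varepsilon}$. This holds for pure nets with $r\le n^2$. So, unless P = NP, no efficient learner guarantees the bound $n^{1/2-\varepsilon}$ for safe targets.

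(b) With $7\sqrt{n\ln(8r)}$ in place of $n^{1/2-\varepsilon}$, the problem is in coNP.

(c) Some efficient learner guarantees a bound $n^{O(1)}$ for safe targets if and only if one can find, in polynomial time, a nonzero lattice vector within a polynomial factor of the shortest. The presumed hardness of this task underlies lattice-based cryptography.

The notion of efficiency matters. If the target is $k$-bounded, we can find a $k$-bounded model by trying all $(2k+1)^n$ possible rows of the incidence matrix. But this takes exponential time even for workflows with few markings, which are the ones that WNL learns quickly.

Technically, we turn a system of equations $\sum_{j\in E}w_j=z$ into a workflow. Every nonnegative solution with $z\geq 1$ gives a model of bound $z$, and every model with few tokens gives a small integer solution. The connection to lattices then lets us draw on ideas from that field. Polynomial-factor NP-hardness of the closest vector problem was obtained in [15], using power sums over finite fields. Song [21] reached the factors $n^{1/2-\varepsilon}$ for that problem and $n^{1-\varepsilon}$ for the binary nearest codeword problem. These statements do not directly suffice here: safe nets require solutions of a special form, and we must exclude all small values of $z$ at once. We therefore prove the variant we need, without claiming novelty for its exponent. Result (b) adapts the certificates of Aharonov and Regev [1] and Peikert [17].

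**Outline.** Section 2 fixes the setting. Sections 3, 4 and 5 prove (a), (b) and (c), respectively. Section 6 concludes.

## 2. Preliminaries

### 2.1. Workflow Nets and Their Models

Nets are unlabelled place/transition nets with a weight function $W$ and an initial marking. A net is *pure* if no place is both an input and an output of the same transition. It is *$k$-bounded* if no reachable marking puts more than $k$ tokens on a place. The least such $k$ is its *bound*, and 1-bounded nets are *safe*.

A *workflow net* $N$ has a place $i$ without input transitions and a place $o$ without output transitions. Initially there is a single token, on $i$. Adding a transition $\mathit{reset}$ from $o$ to $i$ must yield a strongly connected net $\tilde N$. A *run* is a firing sequence of $N$ that ends with a single token, on $o$. The net $N$ is *sound* if $\tilde N$ is live and bounded. Equivalently, $\tilde N$ is bounded, its reachability graph is strongly connected, and every transition labels some edge [9, Lemma 2.1]. We call this graph the *marking-DFA* of $N$.

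More generally, a *behaviour* is a strongly connected partial DFA $A$ in which all states are final and every letter labels some edge. We write $n$ for the number of letters and $r$ for the number of states. A *model* of $A$ is a bounded net whose transitions are the letters of $A$ and whose firing sequences are the words accepted by $A$. As in [9, Theorem 3.3], a model need not have the shape of a workflow net. We denote by $\beta(A)$ the least bound of a model.

### 2.2. Learners

The Learner knows the transitions of a sound workflow net $N$. Given a sequence $\sigma$, the Teacher returns a *completion* $\tau$ such that $\sigma\tau$ is a run, or reports that there is none. The Learner must output a model of the marking-DFA of $N$. It is *efficient* if it is deterministic and its running time is polynomial in $n$, $r$ and the length of the longest completion it receives.

The first phase of WNL computes the marking-DFA within this time [9, Section 3.3]. Conversely, given the marking-DFA, we can simulate in polynomial time a Teacher whose completions have length at most $r$.

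### 2.3. Synthesis from Potentials

A *potential* of a behaviour with state set $Q$ is a map $\varphi\colon Q\to\mathbb Z$ such that, for the edges $q\xrightarrow{t}q'$, the difference $\varphi(q')-\varphi(q)$ depends only on $t$. We call this difference the *effect* of $t$, and extend effects additively to words. The *width* of $\varphi$ is $\max\varphi-\min\varphi$.

A pair $(q,t)$ is *forbidden* if $q$ does not enable $t$. A potential *separates* the pair if $\varphi(q)<\varphi(q')$ for every $q'$ that enables $t$. The next lemma is standard region theory [4, 6].

**Lemma 2.1.** Let $A$ be a behaviour.

1. In a $k$-bounded model of $A$, words leading to the same state of $A$ lead to the same marking. The places thus define potentials with values in $\{0,\dots,k\}$, and every forbidden pair is separated by one of them.
2. From potentials of width at most $k$ that together separate all forbidden pairs, a $k$-bounded model can be computed in polynomial time.

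**Proof:**
(1) Let $u$ and $v$ lead to $q$, and let $w$ lead from $q$ to the initial state. All powers of $uw$ and $vw$ can be fired. Since token counts are nonnegative and bounded, both words leave the marking unchanged. So $u$ and $v$ lead to the same marking. A forbidden pair $(q,t)$ is separated by any place that disables $t$ at the marking of $q$.

(2) Shift each potential $\varphi$ so that its minimum is 0, and introduce a place $p$ for it, initially marked with its value at the initial state. Let $W(p,t)$ be the minimum of $\varphi$ over the sources of the $t$-edges, and $W(t,p)$ the minimum over their targets. By induction, $p$ holds $\varphi(q)$ tokens after any word leading to $q$. It blocks no edge of $A$, and it blocks every pair that $\varphi$ separates. □

By part (1), we can check in polynomial time whether a given net is a model of $A$, and compute its bound. It suffices to assign markings along a spanning tree of $A$ and to test all edges and forbidden pairs.

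## 3. A Lower Bound on the Number of Tokens

We first translate linear equations into workflows. We then show that these equations can express congruences and enforce sparsity. Finally, we construct congruences whose sparse solutions are hard to find.

### 3.1. From Equations to Workflow Nets

A *cover system* $\mathcal C$ is a family of nonempty sets whose union is $\{1,\dots,M\}$, where $M\ge1$. Its *size* is $M+|\mathcal C|$. A *solution* is a pair $(w,z)\in\mathbb Z^M\times\mathbb Z$ such that
$$w(E):=\sum_{j\in E}w_j=z\qquad\text{for every }E\in\mathcal C .$$
The *height* of a solution is the largest absolute value among $z,w_1,\dots,w_M$. A solution is *Boolean* if $z=1$ and $w\in\{0,1\}^M$.

We associate a behaviour $A(\mathcal C)$ with $\mathcal C$. For $E\in\mathcal C\cup\{\emptyset\}$, let $E(j)\in\{0,1\}$ indicate whether $j\in E$, and put
$$\pi_E=\mathit{start}_{1,E(1)}\ \mathit{end}_{1,E(1)}\cdots\mathit{start}_{M,E(M)}\ \mathit{end}_{M,E(M)} .$$
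The initial state is $\iota$. For every such $E$ and every $b\in\{0,1\}$ there are edges
$$\iota\xrightarrow{\mathit{open}_E}q_E\xrightarrow{\mathit{skip}_b}q_E^b\xrightarrow{\mathit{report}_b}q_E^*\xrightarrow{\mathit{close}_E}\omega\xrightarrow{\mathit{reset}}\iota .$$
In addition, a path labelled $\pi_E$, with fresh inner states, leads from $q_E$ to $q_E^1$ if $E\ne\emptyset$, and to $q_E^0$ if $E=\emptyset$. Thus
$$n=4M+2|\mathcal C|+7,\qquad r=(|\mathcal C|+1)(2M+3)+2\le n^2 .$$
Notice that $A(\mathcal C)$ can be constructed without knowing any solution.

**Lemma 3.1.** Let $\mathcal C$ be a cover system.

1. From a nonnegative solution with $z\ge1$ we can construct a pure sound workflow net of bound $z$ with marking-DFA $A(\mathcal C)$.
2. From a $k$-bounded model of $A(\mathcal C)$ we can construct a solution of height at most $2k$ with $1\le z\le k$.

Both constructions take polynomial time.

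**Proof:**
(1) The net has control places $i,o,s_0,\dots,s_{M+1}$ and $u_{j,b}$, permission places $g_{j,b}$, and two counters $x_0,x_1$. Write $G_E=\sum_j g_{j,E(j)}$. The transitions are as follows.

| Transition | Consumes | Produces |
|---|---|---|
| $\mathit{open}_E$ | $i$ | $s_0+G_E+z\,x_0$ |
| $\mathit{start}_{j,b}$ | $s_{j-1}+g_{j,b}+bw_j\,x_0$ | $u_{j,b}+bw_j\,x_1$ |
| $\mathit{end}_{j,b}$ | $u_{j,b}$ | $s_j+g_{j,b}$ |
| $\mathit{skip}_b$ | $s_0+bz\,x_0$ | $s_M+bz\,x_1$ |
| $\mathit{report}_b$ | $s_M+z\,x_b$ | $s_{M+1}$ |
| $\mathit{close}_E$ | $s_{M+1}+G_E$ | $o$ |

After $\mathit{open}_E$, the control token and the permissions leave three ways to reach $s_M$: the two skips and $\pi_E$. The counter $x_0$ never blocks $\pi_E$, because $w\ge0$ and $w(E)\le z$. On arrival, all $z$ counter tokens lie on the same place $x_b$, where $q_E^b$ is the corresponding state of $A(\mathcal C)$. So only $\mathit{report}_b$ is enabled, and after it only $\mathit{close}_E$. Distinct states correspond to distinct markings. Hence the marking-DFA is $A(\mathcal C)$ and the bound is $z$.

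Every transition occurs in a run, and so lies on a path of the control token from $i$ to $o$. Every place other than $i$ and $o$ has an input and an output transition. So the net is a workflow net. It is pure by inspection, and sound because $A(\mathcal C)$ is a behaviour.

(2) By Lemma 2.1, some place defines a potential with values in $\{0,\dots,k\}$ that separates $(q_\emptyset^0,\mathit{report}_1)$. Let $\delta$ denote its effects, and put
$$z=\delta(\mathit{skip}_1)-\delta(\mathit{skip}_0),\qquad w_j=\delta(\mathit{start}_{j,1}\,\mathit{end}_{j,1})-\delta(\mathit{start}_{j,0}\,\mathit{end}_{j,0}).$$
The number $z$ is the difference of the values at $q_\emptyset^1$ and $q_\emptyset^0$, so $1\le z\le k$. Both words in the definition of $w_j$ label paths, so $|w_j|\le2k$. Finally, for $E\in\mathcal C$,
$$w(E)=\delta(\pi_E)-\delta(\pi_\emptyset)=\delta(\mathit{skip}_1)-\delta(\mathit{skip}_0)=z.\qquad\square$$

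For example, the equations $w_1+w_2=w_2+w_3=w_1+w_3=z$ force $z$ to be even, and have the solution $w=(1,1,1)$, $z=2$. The resulting workflow has a 2-bounded model but no safe one.

### 3.2. Congruences and Sparsity

A *block system* consists of $M$ variables, partitioned into $\gamma\ge2$ *blocks* $B_1,\dots,B_\gamma$, and a list of congruences $\sum_j a_jw_j\equiv0 \pmod p$ with prime moduli. Different congruences may have different moduli. A *solution* is an integer pair $(w,z)$ that satisfies the congruences and $w(B_g)=z$ for all $g$. Since $z=w(B_1)$, congruences may also mention $z$. Height and Boolean solutions are defined as before.

**Lemma 3.2.** Given a block system with $C$ congruences and moduli at most $P$, we can compute, in time polynomial in $M$, $C$ and $P$, a cover system of size $O(M+C\gamma P^2)$ with additional variables such that:

1. every Boolean solution of the block system extends to a Boolean solution of the cover system;
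2. every solution of the cover system of height at most $H$ restricts to a solution of the block system with at most $9H^2$ nonzero entries in each block.

**Proof:**
Every block, including the new ones introduced below, becomes a set of the cover system. If $X$ and $X'$ are subsets of distinct blocks $B$ and $B'$, then adding the set $X\cup(B'\setminus X')$ imposes the equation $w(X)=w(X')$.

For each congruence $\sum a_jw_j\equiv0\pmod p$ and each $g$, introduce a block of $p^2$ variables $e_{g,s,s'}$, where $s,s'\in\mathbb F_p$. For every $c\in\mathbb F_p$ impose
$$\sum_{j\in B_g,\ a_j\equiv c}w_j=\sum_{s'-s=c}e_{g,s,s'},\qquad\quad \sum_s e_{g,s,c}=\sum_{s'}e_{g+1,c,s'},$$
where $g+1$ is taken cyclically. The first equations give $\sum a_jw_j\equiv\sum_{g,s,s'}(s'-s)e_{g,s,s'}$. By the second equations this sum telescopes to 0, so the congruence holds. Conversely, given a Boolean solution, set $e_{g,s,s'}=1$ exactly when $s$ and $s'$ are the partial sums of the congruence before and after block $g$.

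To enforce sparsity we use a Hadamard matrix, a device also employed for lattice problems in [11]. Index the variables of an original block $B$ by distinct vectors of $\{0,1\}^\kappa$, where $2^\kappa<2|B|$. For each $u\in\{0,1\}^\kappa$ add a fresh variable $f_u$ and the equation
$$f_u+\sum_{j\in B,\ u\cdot j\text{ odd}}w_j=z .$$
Boolean solutions extend to these variables. In any solution, $\sum_{j\in B}(-1)^{u\cdot j}w_j=2f_u-z$. By Parseval's identity,
$$\sum_{j\in B}w_j^2=2^{-\kappa}\sum_u(2f_u-z)^2\le9H^2 .$$
Since the $w_j$ are integers, at most $9H^2$ of them are nonzero. □

### 3.3. A Hard System of Congruences

We reduce from monotone one-in-three satisfiability, which is NP-complete [18]. An instance $\psi$ is a list of triples of variables from $x_1,\dots,x_m$. It is *satisfiable* if some 0/1 assignment gives every triple the sum 1.

The following construction takes from [15] the idea of constraining power sums and decoding through their Hankel matrix. Assignments are encoded by the code of Parvaresh and Vardy [16], with parameters in the style of [10]. It plays the role of Song's theorem on binary codes [21], for growing primes and in block form.

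**Proposition 3.1.** Let $h,\ell\ge2$, $D=h^\ell$ and $\Delta=2\ell hm$, and let $p\ge2\Delta$ be prime. In time polynomial in $|\psi|$ and $p^\ell$ we can construct a block system modulo $p$ with $p(m+1)^2$ blocks of $2p^\ell$ variables each, and no more congruences than variables, such that:

1. if $\psi$ is satisfiable, then there is a Boolean solution;
2. if there is a solution with $p\nmid z$ and at most $D/(2p(m+1)^2)$ nonzero entries in each block, then $\psi$ is satisfiable.

**Proof:**
*Construction.* Construct a field $\mathbb K=\mathbb F_p(\alpha)$ of degree $m$ over $\mathbb F_p$. This takes deterministic time polynomial in $p$ and $m$ [20].

For every $a\in\mathbb F_p$ and $0\le i,j\le m$ there is a block with variables $y_{a,i,j,v,b}$, where $v=(v_0,\dots,v_{\ell-1})\in\mathbb F_p^\ell$ and $b\in\{0,1\}$. Let $Y_{a,v}$ be the matrix $(y_{a,i,j,v,1})_{i,j}$, read modulo $p$.

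For $e\in\{0,\dots,2h-2\}^\ell$ write $v^e=\prod_c v_c^{e_c}$ and $[e]=\sum_c e_ch^c$, with the convention $0^0=1$. Let $M_e(X)$ be the matrix of polynomials of degree less than $p$ determined by
$$M_e(a)=\sum_v v^e\,Y_{a,v}\qquad(a\in\mathbb F_p).$$
For a matrix $S$, let $S^{(p)}$ denote its entrywise $p$-th power. We impose five conditions.

- **(C1)** All entries of every $M_e$ have degree at most $\Delta$.
- **(C2)** The matrix $M_e(\alpha)$ depends only on $d=[e]$. We call it $S_d$. This defines $S_d$ for $0\le d\le2D-2$.
- **(C3)** We have $(S_0)_{00}=z$ in $\mathbb K$. Every $S=S_d$ satisfies $S_{jj}=S_{j0}=S_{0j}$ for all $j$, and $S_{0i}+S_{0j}+S_{0l}=S_{00}$ for every triple $\{x_i,x_j,x_l\}$ of $\psi$.
- **(C4)** $(S_{d+1})_{j0}=\sum_{i=1}^m\alpha^{i-1}(S_d)_{ji}$ for all $d<D$ and $0\le j\le m$.
- **(C5)** $S_{pd}=S_d^{(p)}$ whenever $pd<D$.

Interpolation, evaluation at $\alpha$ and taking $p$-th powers are $\mathbb F_p$-linear. So the conditions amount to homogeneous congruences modulo $p$. Gaussian elimination reduces their number to at most the number of variables.

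*Proof of (1).* Let $x=(1,x_1,\dots,x_m)^{\mathsf T}$ encode a satisfying assignment, with $x_0=1$, and put $\xi=\sum_{i\ge1}x_i\alpha^{i-1}$. Let $f_c\in\mathbb F_p[X]$ be the polynomial of degree less than $m$ with $f_c(\alpha)=\xi^{h^c}$. Set $y_{a,i,j,v,b}=1$ exactly when $v=(f_0(a),\dots,f_{\ell-1}(a))$ and $b=x_ix_j$. Then
$$M_e=\Big(\prod_c f_c^{e_c}\Big)\,xx^{\mathsf T},$$
since the right side has degree at most $\Delta<p$ and takes the required values. Hence $S_d=\xi^dxx^{\mathsf T}$, and (C1)–(C5) follow.

*Proof of (2).* Put $K=\lfloor D/(2p)\rfloor$. For each $a$, at most $K$ of the matrices $Y_{a,v}$ are nonzero. We proceed in three steps.

*Step 1: the matrices $S_d$ satisfy a short recurrence.* Let $\mathcal H(X)$ be the matrix with rows $e$, columns $(e',i,j)$ and entries $M_{e+e'}(X)_{ij}$, where $e,e'\in\{0,\dots,h-1\}^\ell$. For $a\in\mathbb F_p$, every nonzero $Y_{a,v}$ contributes a matrix of rank one to $\mathcal H(a)$. So $\mathcal H(a)$ has rank at most $K$.

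Consider a minor of $\mathcal H(X)$ of order $2K+1$. For each $a$, constant row operations make $K+1$ of its rows vanish at $a$, so it is divisible by $(X-a)^{K+1}$. By (C1), its degree is at most $(2K+1)\Delta<(K+1)p$. It is therefore zero, and $\mathcal H(\alpha)$ has rank at most $2K$.

By (C2), the entries of $\mathcal H(\alpha)$ are $(S_{c+d})_{ij}$, with $0\le c,d<D$. The rows $c=0,\dots,2K$ are dependent. So there is a monic polynomial $R(Z)=\sum_cR_cZ^c$ over $\mathbb K$, of degree $\rho\le2K<D$, with
$$\sum_cR_cS_{c+d}=0\qquad(0\le d<D).$$
Since $S_0\ne0$, we have $\rho\ge1$. Keep $S_0,\dots,S_{D-1}$ and define all later terms by this recurrence, so that it holds for every $d\ge0$.

*Step 2: the matrices $S_d$ are power sums.* Choose a power $\sigma\ge\rho$ of $p$ such that $\mathbb F_\sigma$ contains $\mathbb K$ and all roots of $R$. Let $\Lambda$ be the $\mathbb F_\sigma$-linear map on $\mathbb F_\sigma[Z]$ with $\Lambda(Z^d)=S_d$. It vanishes on the multiples of $R$. For all $d$,
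$$\sum_cR_c^pS_{p(c+d)}=\Lambda(Z^{pd}R^p)=0\qquad\text{and}\qquad\sum_cR_c^pS_{c+d}^{(p)}=0 .$$
So the sequences $(S_{pd})_d$ and $(S_d^{(p)})_d$ satisfy the same recurrence of order $\rho$. They agree for $d<\rho$ by (C5), because $p\rho\le D$. Hence they agree for all $d$. Iterating this identity gives $S_{\sigma d}=S_d$, since all entries lie in $\mathbb F_\sigma$.

For a root $\theta$ of $R$ of multiplicity $\mu_\theta$, we have $Z^\sigma-\theta=(Z-\theta)^\sigma$. Thus $Z^{\sigma d}\equiv\theta^d$ modulo $(Z-\theta)^{\mu_\theta}$. By the Chinese remainder theorem, there are polynomials $I_\theta$, independent of $d$, with $Z^{\sigma d}\equiv\sum_\theta\theta^dI_\theta$ modulo $R$. Setting $U_\theta=\Lambda(I_\theta)$, we obtain
$$S_d=\sum_\theta\theta^d\,U_\theta\qquad(d\ge0).$$

*Step 3: decoding.* There are at most $\rho$ distinct roots, and their $p$-th powers are distinct too. Substitute the last formula into (C3)–(C5) for $d<\rho$. Since Vandermonde matrices are invertible, each $U_\theta$ satisfies the homogeneous equations of (C3), as well as
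$$\theta\,(U_\theta)_{j0}=\sum_{i=1}^m\alpha^{i-1}(U_\theta)_{ji}\qquad\text{and}\qquad U_\theta=U_\theta^{(p)} .$$
The last identity says that $U_\theta$ has entries in $\mathbb F_p$.

As $(S_0)_{00}\ne0$, some $(U_\theta)_{00}$ is nonzero. Let $U=U_\theta/(U_\theta)_{00}$ and $x_j=U_{0j}=U_{j0}=U_{jj}$. The equation for $j=0$ gives $\theta=\sum_{i\ge1}x_i\alpha^{i-1}$. For $j\ge1$, comparing the coefficients of $\alpha^{j-1}$ in $\theta x_j=\sum_i\alpha^{i-1}U_{ji}$ gives $x_j^2=U_{jj}=x_j$. So $x_j\in\{0,1\}$. By (C3) every triple has sum 1 modulo $p$, and hence sum 1, since $p>3$. □

### 3.4. The Lower Bound

Two points remain. A single prime gives no information when it divides $z$, so we use several. We also add a known solution with $z=k$, so that unsatisfiable instances yield sound workflow nets too.

**Theorem 3.1. (Hardness of approximating the bound)**
Fix $0<\varepsilon<1/2$. From $\psi$ we can compute in polynomial time a pure sound workflow net and its marking-DFA $A$, such that $r\le n^2$, the bound $k$ of the net exceeds $n^{1/2-\varepsilon}$, and:

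1. if $\psi$ is satisfiable, then $A$ is also the marking-DFA of a safe, pure and sound workflow net;
2. if $\psi$ is unsatisfiable, then $\beta(A)=k$.

**Proof:**
Fix $\ell$ so large that
$$\frac{\ell^2-\ell-3}{2(\ell^2+5\ell+8)}>\frac12-\varepsilon .$$
By adding unused variables we may assume that $m$ is large. Put $h=m^\ell$, so that $D=m^{\ell^2}$ and $\Delta=2\ell m^{\ell+1}$. By Bertrand's postulate there are $\ell$ distinct primes between $2\Delta$ and $P=2^{\ell+1}\Delta$. Their product exceeds $D$.

Take the union of the systems of Proposition 3.1 for these primes, on disjoint variables and with a common $z$. It has $O(m^{\ell+3})$ blocks and $O(m^{\ell^2+2\ell+3})$ variables and congruences. Lemma 3.2 turns it into a cover system $\mathcal C_0$ of size $O(m^{\ell^2+5\ell+8})$. Let $k$ be the largest integer with
$$36k^2\le \frac{D}{2P(m+1)^2},\qquad\text{so that}\qquad k=\Theta\big(m^{(\ell^2-\ell-3)/2}\big).$$

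If $\psi$ is satisfiable, then $\mathcal C_0$ has a Boolean solution. Conversely, suppose that $\mathcal C_0$ has a solution $(w,z_0)$ of height at most $2k$ with $z_0\ne0$. Since $|z_0|<D$, one of the primes does not divide $z_0$. By Lemma 3.2 and Proposition 3.1, $\psi$ is satisfiable.

Now treat $z_0$ as an ordinary variable, and add variables $u_1,\dots,u_k,\bar u$. Let $\mathcal C$ consist of the equations
$$w(E)+\sum_iu_i=z\quad(E\in\mathcal C_0),\qquad z_0+\sum_iu_i=z,\qquad u_i+\bar u=z\quad(1\le i\le k).$$
In every solution the $u_i$ are equal, $(w,z_0)$ solves $\mathcal C_0$, and $z=z_0+ku_1$. Put $A=A(\mathcal C)$. Then $n=O(m^{\ell^2+5\ell+8})$, and so $k>n^{1/2-\varepsilon}$ for large $m$.

The values $w=0$, $z_0=0$, $u_i=1$, $\bar u=k-1$, $z=k$ always form a solution. Lemma 3.1(1) turns it into the required net of bound $k$.

If $\psi$ is satisfiable, extend a Boolean solution of $\mathcal C_0$ by $u_i=0$ and $\bar u=1$. Lemma 3.1(1) then gives a safe net.

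If $A$ has a model of bound less than $k$, Lemma 3.1(2) gives a solution of height at most $2k$ with $1\le z<k$. Since $k\nmid z$, we have $z_0\ne0$. So $\psi$ is satisfiable. □

The proof also works with any smaller $k\ge2$. In particular, distinguishing $\beta(A)=1$ from $\beta(A)=k$ is NP-hard for every fixed $k\ge2$.

**Corollary 3.1.** Fix $0<\varepsilon<1/2$. If an efficient learner returns an $n^{1/2-\varepsilon}$-bounded model for every safe, pure and sound workflow net, then P = NP.

**Proof:**
Given $\psi$, construct $A$, simulate the Teacher, and run the learner up to its polynomial time limit. Accept if it outputs a model of $A$ of bound less than $k$. This can be checked in polynomial time, and by Theorem 3.1 it happens exactly when $\psi$ is satisfiable. □

## 4. Optimality of the Exponent

We now show that if every model needs somewhat more than $\sqrt n$ tokens, then there is a short proof that no safe model exists. The certificate consists of dual lattice vectors, as in [1], and its analysis for the maximum norm follows [17]. A direct application of [17] would give a gap of roughly $\sqrt r$. We obtain $\sqrt n$ by weighting the states.

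We use the following consequence of the Kiefer–Wolfowitz theorem [13]. For every subspace $V\subseteq\mathbb R^Q$ of dimension at most $n$ there is a probability distribution $\mu$ on $Q$ such that
$$\|\varphi\|_\infty^2\le n\sum_s\mu(s)\varphi(s)^2\qquad\text{for all }\varphi\in V.$$

**Theorem 4.1. (Certificates for large bounds)**
There is a polynomial-time verifier with the following properties for every marking-DFA $A$ of a sound workflow net. If $A$ has a safe model, the verifier accepts no certificate. If $\beta(A)>7\sqrt{n\ln(8r)}$, it accepts some certificate of polynomial size.

**Proof:**
For a forbidden pair $(q,t)$, let $\Phi$ be the set of potentials with value 0 at $q$ and value 1 at all states enabling $t$. It is the set of integer solutions of a linear system. So in polynomial time we can either find that it is empty, or write it as $\tau+L$, where $L$ is a lattice with a known basis [19]. If $A$ has a safe model, then $\Phi$ contains a 0/1 vector, by Lemma 2.1.

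*The verifier.* A certificate names a forbidden pair and positive rational weights $\nu(s)$ with $\sum_s\nu(s)\le1$. We use the inner product $\langle\varphi,\varphi'\rangle=\sum_s\nu(s)\varphi(s)\varphi'(s)$, for which every 0/1 vector has norm at most 1.

The verifier accepts if $\Phi$ is empty. Otherwise, let $U$ be the real span of $L$, and write $\tau=\tau'+\tau''$ with $\tau'\in U$ and $\tau''\perp U$. The verifier accepts if $\|\tau''\|>1$.

Finally, let $L^*=\{y\in U:\langle y,L\rangle\subseteq\mathbb Z\}$, and let $|a|_{\mathbb Z}$ be the distance from $a$ to the nearest integer. The verifier accepts if the certificate lists vectors $y_i\in L^*$ and rationals $\lambda_i\ge0$ such that
$$\sum_i\lambda_i\langle y_i,x\rangle^2\le\|x\|^2\quad\text{for all }x\in U,\qquad\text{and}\qquad\sum_i\lambda_i\,|\langle y_i,\tau'\rangle|_{\mathbb Z}^2>1. \tag{1}$$
The first condition is a test for positive semidefiniteness, which takes polynomial time.

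For $x\in\tau'+L$ we have $|\langle y_i,x\rangle|\ge|\langle y_i,\tau'\rangle|_{\mathbb Z}$, and so (1) implies $\|x\|>1$. In all three accepting cases, therefore, $\Phi$ contains no vector of norm at most 1, and $A$ has no safe model.

*Choice of the pair and the weights.* Put $b=3\sqrt{\ln(8r)/\pi}$ and $H=(1+b)\sqrt{2n}$. Since $r\ge2$, we have $2H\le7\sqrt{n\ln(8r)}$. Suppose that $\beta(A)>2H$. By Lemma 2.1(2), there is a forbidden pair for which $\Phi$ contains no vector of maximum norm at most $H$. We may assume $\Phi\ne\emptyset$.

The span $V$ of $\Phi$ has dimension at most $n$, because its elements vanish at $q$ and are determined by their $n$ effects. Take the distribution $\mu$ above and put $\nu(s)=(\lfloor r\mu(s)\rfloor+1)/(2r)$. These weights are admissible and satisfy $\nu\ge\mu/2$. Hence
$$\|\varphi\|_\infty\le\sqrt{2n}\,\|\varphi\|\qquad(\varphi\in V).$$

We may assume $\|\tau''\|\le1$. Then every $x\in\tau'+L$ satisfies $\|x\|_\infty>b\sqrt{2n}$. The coordinate functionals on $U$ have norm at most $\sqrt{2n}$. So there is a set of at most $2r$ unit vectors in $U$ such that every $x\in\tau'+L$ satisfies $\langle x,u\rangle>b$ for some $u$ in the set.

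*A Gaussian estimate.* Let $g(x)=\exp(-\pi\|x\|^2/9)$, extended to sets by summation. For $x\in U$, the Poisson summation formula gives
$$f(x):=\frac{g(x+L)}{g(L)}=\mathbb E\,\cos(2\pi\langle y,x\rangle),$$
where $y\in L^*$ is drawn with probability proportional to $\exp(-9\pi\|y\|^2)$. In particular, $f\le1$. Pairing each vector of $L$ with its negative shows that $f(x)\ge g(x)$. Comparing second-order terms at 0, we get
$$\mathbb E\,\langle y,x\rangle^2\le\frac{\|x\|^2}{18\pi}. \tag{2}$$

If $u$ is a unit vector and $\langle x,u\rangle>b$, then $\|x\|^2\ge\|x-bu\|^2+b^2$, and so $g(x)\le g(x-bu)/(8r)$. Summing over $\tau'+L$ and the at most $2r$ unit vectors, and using $f\le1$, gives $f(\tau')\le1/4$.

*The certificate.* By (2), $\mathbb E\|y\|^2\le n/(18\pi)$. So $\|y\|^2>n$ has probability at most $1/(18\pi)$. Take all nonzero $y\in L^*$ with $\|y\|^2\le n$, with weights $\lambda_y=18\pi\Pr(y)$. The first condition of (1) follows from (2). Since $1-\cos(2\pi a)\le2\pi^2|a|_{\mathbb Z}^2$, the second sum in (1) is at least
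$$\frac{18\pi}{2\pi^2}\Big(\frac34-\frac{2}{18\pi}\Big)>2 .$$

By Carathéodory's theorem for cones, at most $n^2+1$ of these vectors, with new nonnegative weights, give the same quadratic form and the same second sum. Round the weights down to multiples of $1/(n^2+1)$. This preserves the first condition and decreases the second sum by at most $1/4$.

It remains to bound the size. Each $y_i$ is determined by its inner products with the basis of $L$. These are integers of polynomial length, not all zero. In particular $1/\|y_i\|$ is at most exponential. Taking $x=y_i$ in (1) gives $\lambda_i\le1/\|y_i\|^2$, so the weights have polynomial length as well. □

**Corollary 4.1.** If distinguishing $\beta(A)=1$ from $\beta(A)>7\sqrt{n\ln(8r)}$, for marking-DFAs of sound workflow nets, is NP-hard under polynomial-time many-one reductions, then NP = coNP.

In particular, unless NP = coNP, the exponent $1/2-\varepsilon$ in Theorem 3.1 cannot be replaced by $1/2+\varepsilon$, even if $r\le n^2$ is relaxed to any other polynomial bound.

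## 5. Learning Models with Polynomial Bounds

Theorem 4.1 limits NP-hardness, but does not provide a learner. We now determine what it takes to achieve any polynomial bound at all.

We use a reduction of Dubey and Holenstein [8], which improves an earlier one by Kannan [12]. It implies that if shortest vectors can be found in polynomial time up to a factor polynomial in the dimension, then so can closest vectors.

**Theorem 5.1. (Polynomial bounds and short vectors)**
The following statements are equivalent.

1. For some constant $c$, an efficient learner returns an $n^c$-bounded model for every safe sound workflow net.
2. For some constant $c'$, a deterministic polynomial-time algorithm, given a basis of a nonzero lattice in $\mathbb Q^d$ with $d\ge2$, returns a nonzero lattice vector at most $d^{c'}$ times as long as a shortest one.

**Proof:**
(2 ⇒ 1): Learn the marking-DFA with WNL. For each forbidden pair, compute $\Phi=\tau+L$ and its span $V$ as in Section 4. Since the target is safe, $\Phi$ contains a 0/1 vector.

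We select a set $I$ of $\dim V\le n$ states by the exchange method of [2]. Take an integer matrix whose columns form a basis of $V$, and choose rows $I$ forming a nonsingular square submatrix. Exchange one row whenever this more than doubles the absolute value of the determinant. The determinants are integers of polynomial length, so the process stops after polynomially many steps. By Cramer's rule, every row is then a combination of the rows in $I$ with coefficients of absolute value at most 2. Hence
$$\|\varphi\|_\infty\le2\sqrt n\,\big\|\varphi|_I\big\|_2\qquad(\varphi\in V).$$

Apply a closest vector algorithm with approximation factor $\eta$ to the lattice $L|_I$ and the target $-\tau|_I$. It yields $\varphi\in\Phi$ with $\|\varphi|_I\|_2\le\eta\sqrt n$, and so with width at most $4n\eta$. By [8] we can take $\eta=n^{O(1)}$. Lemma 2.1(2) now gives the model.

(1 ⇒ 2): We may assume that $c$ is an integer. We may also assume that $d$ is large, since LLL reduction [14] handles bounded $d$.

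*Reducing the numbers.* Compute an LLL-reduced basis $b_1,b_2,\dots$. Discard the last vector as long as its Gram–Schmidt length exceeds $\|b_1\|$. No shortest vector uses a discarded one. Since consecutive Gram–Schmidt lengths drop by a factor of at most $\sqrt2$, the remaining ones lie between $2^{-d/2}\|b_1\|$ and $2^{d/2}\|b_1\|$.

By size reduction, the singular values of the basis matrix are at most $d\,2^{d/2}\|b_1\|$. Their product equals that of the Gram–Schmidt lengths, so they are at least $2^{-O(d^2)}\|b_1\|$. Scale the matrix so that this lower bound lies between $d$ and $2d$, and round all entries to integers. The rounding error has operator norm at most $d/2$, so every lattice vector changes its length by a factor between $1/2$ and $3/2$.

At the price of a factor 3, we may thus assume that the basis is an integer matrix $B$ with entries of $O(d^2)$ bits and singular values at least 1. Let $Bu^*$ be a shortest nonzero vector. The entries of $u^*$ and $Bu^*$ have absolute value less than $2^\ell$, for a known $\ell=O(d^2)$.

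*The equations.* Put $k=d^{11c}$ and choose a prime $p_0$ with $k<p_0\le2k$. For large $d$ we have $2k\le2^d$. Since $Bu^*$ is shortest, $p_0$ does not divide all entries of $u^*$. By trying polynomially many possibilities, we can guess $j$, $a\in\{1,\dots,p_0-1\}$ and $\kappa\le\ell$ with
$$u_j^*\equiv a\pmod{p_0},\qquad 2^{\kappa-1}\le\|Bu^*\|_\infty<2^\kappa .$$

An *$s$-digit number* is a linear form $\sum_{i<s}2^i(w_i^+-w_i^-)$ over $s$ fresh blocks $\{w_i^+,w_i^0,w_i^-\}$. Under Boolean assignments it takes every integer value of absolute value less than $2^s$. At height at most $2k$, its absolute value is at most $4k\,2^s$.

Let $y$ and the entries of $u$ be $\ell$-digit numbers, and let the entries of $e$ be $\kappa$-digit numbers. Consider the equations
$$e=Bu,\qquad u_j=az+p_0y. \tag{3}$$
At height at most $2^d$, the two sides of each equation differ by less than $2^{\ell'}$, where $\ell'=O(d^2)$. At such heights, (3) is therefore equivalent to its reductions modulo the first $\ell'$ primes.

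These reductions form a block system with $O(d^3)$ blocks, $O(d^3)$ congruences and moduli $O(d^2\log d)$. Let $\mathcal C$ be the cover system given by Lemma 3.2. For large $d$, the behaviour $A(\mathcal C)$ has $n\le d^{11}$ letters.

*Using the learner.* For the right guess, $u^*$ yields a Boolean solution. By Lemma 3.1(1), $A(\mathcal C)$ is then the marking-DFA of a safe sound workflow net. We simulate its Teacher and obtain a $k$-bounded model.

Lemmas 3.1(2) and 3.2 give a solution of (3) of height at most $2k$ with $1\le z\le k$. Since $p_0\nmid az$, we have $u\ne0$. Moreover,
$$\|Bu\|_2\le\sqrt d\,\|e\|_\infty\le4k\sqrt d\;2^\kappa\le8k\sqrt d\,\|Bu^*\|_2 .$$
We run the learner up to its time limit for every guess, discard outputs that are not $k$-bounded models, and return the shortest nonzero lattice vector obtained. □

The first half of the proof also has an unconditional consequence. Babai's algorithm [3] achieves $\eta=2^{n/2}$. So there is an efficient learner that returns a $4n\,2^{n/2}$-bounded model for every safe sound workflow net.

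## 6. Conclusion

We have shown that the failure of WNL to preserve the bound of its target cannot be repaired within its polynomial running time, unless P = NP. Even for safe, pure workflows with quadratically many markings, guaranteeing $n^{1/2-\varepsilon}$ tokens per place is NP-hard. The corresponding gap problem enters coNP just above $\sqrt n$, and guaranteeing any polynomial number of tokens is equivalent to approximating shortest lattice vectors within a polynomial factor. The lower bounds hold when the whole reachability graph is given. They therefore persist if the Learner may also ask whether a hypothesis automaton is correct, or may consult the complete log of runs.

Two questions remain. Theorem 4.1 and the learner of Theorem 5.1 use the fact that a safe place blocking a transition has the same value at all markings enabling it. We do not know their analogues for targets with larger bounds. Also, our hard workflows make essential use of choices that are not free. It would be useful to know which structural restrictions on the target allow its bound to be preserved efficiently.

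## References

[1] Aharonov, D., Regev, O.: Lattice Problems in NP ∩ coNP, *Journal of the ACM*, **52**(5), 2005.

[2] Awerbuch, B., Kleinberg, R.: Online Linear Optimization and Adaptive Routing, *Journal of Computer and System Sciences*, **74**(1), 2008.

[3] Babai, L.: On Lovász' Lattice Reduction and the Nearest Lattice Point Problem, *Combinatorica*, **6**(1), 1986.

[4] Badouel, E., Bernardinello, L., Darondeau, P.: Polynomial Algorithms for the Synthesis of Bounded Nets, *TAPSOFT*, 1995.

[5] Badouel, E., Bernardinello, L., Darondeau, P.: The Synthesis Problem for Elementary Net Systems is NP-Complete, *Theoretical Computer Science*, **186**, 1997.

[6] Badouel, E., Darondeau, P.: *On the Synthesis of General Petri Nets*, Technical report, INRIA, 1996.

[7] Devillers, R., Tredup, R.: Some Basic Techniques Allowing Petri Net Synthesis: Complexity and Algorithmic Issues, arXiv:2112.03605, 2021.

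[8] Dubey, C., Holenstein, T.: Approximating the Closest Vector Problem Using an Approximate Shortest Vector Oracle, *APPROX*, 2011.

[9] Esparza, J., Leucker, M., Schlund, M.: Learning Workflow Petri Nets, *Fundamenta Informaticae*, **113**(3–4), 2011, 205–228.

[10] Guruswami, V., Umans, C., Vadhan, S.: Unbalanced Expanders and Randomness Extractors from Parvaresh–Vardy Codes, *Journal of the ACM*, **56**(4), 2009.

[11] Hair, I. M., Sahai, A.: SVP$_p$ is Deterministically NP-Hard to Approximate for Every $p>2$, Cryptology ePrint Archive, 2025.

[12] Kannan, R.: Algorithmic Geometry of Numbers, *Annual Review of Computer Science*, **2**, 1987.

[13] Kiefer, J., Wolfowitz, J.: The Equivalence of Two Extremum Problems, *Canadian Journal of Mathematics*, **12**, 1960.

[14] Lenstra, A. K., Lenstra, H. W., Lovász, L.: Factoring Polynomials with Rational Coefficients, *Mathematische Annalen*, **261**, 1982.

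[15] OpenAI: Research report, 2026, Chapter 7 (NP-hardness of the closest vector problem within $n^{1/400}$), as cited in [21].

[16] Parvaresh, F., Vardy, A.: Correcting Errors Beyond the Guruswami–Sudan Radius in Polynomial Time, *FOCS*, 2005.

[17] Peikert, C.: Limits on the Hardness of Lattice Problems in $\ell_p$ Norms, *Computational Complexity*, **17**(2), 2008.

[18] Schaefer, T. J.: The Complexity of Satisfiability Problems, *STOC*, 1978.

[19] Schrijver, A.: *Theory of Linear and Integer Programming*, Wiley, 1986.

[20] Shoup, V.: New Algorithms for Finding Irreducible Polynomials over Finite Fields, *Mathematics of Computation*, **54**, 1990.

[21] Song, Z.: Hardness of Euclidean Closest Vector within $n^{1/2-\epsilon}$ and Binary Nearest Codeword within $n^{1-\epsilon}$, Cryptology ePrint Archive, Paper 2026/1655.

[22] Tredup, R.: The Complexity of Synthesis of $b$-Bounded Petri Nets, *Fundamenta Informaticae*, **183**(1–2), 2021, 125–167.
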